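\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{bbm}
\usepackage{cite}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\allowdisplaybreaks

\begin{document}
\title{The Price of Realism in Low-Rate Texture Compression \\ with Wasserstein Distortion}
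\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein distortion was designed to express fidelity and realism with one
measure. We ask whether codes that minimize it are realistic and, if not, what
realism costs. We consider textures that are finite-window functions of an
i.i.d.\ field, with local features compared channel by channel in squared
2-Wasserstein distance. Each feature is assumed to have a continuous positive
density on a compact interval, and each pair a square-integrable density.
When the rate is large per pooling region and small per pixel (by a
squared-logarithmic margin), the product of the description length in nats and
the optimal total distortion is asymptotic to $2L^2\|Q\|_*^2/\pi^2$. Here $L$
is the total length of the feature ranges and $\|Q\|_*$ is the nuclear norm of
the pooling matrix, which may vary over the image. Perfect realism multiplies
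this product by $2$ without common randomness and by $1.4355\ldots$ with
unlimited common randomness. We also obtain the constant for every
intermediate weighting of distortion and realism.
\end{abstract}

\section{Introduction}

A lossy compressor is asked to do two things. Each reconstruction should be
close to its source, which is fidelity, and the reconstructions should be
distributed like the source, which is realism. Under conventional distortion
measures these goals conflict~\cite{blau2018,blau2019}. For squared error the
conflict is well understood. Without common randomness, perfect realism
doubles the distortion~\cite{yan2021}, and intermediate operating points are
reached by interpolating between two decoders~\cite{freirich2021,zhang2021}.
Common randomness lowers the price~\cite{theis2021,wagner2022}. For Gaussian
vectors the tradeoff is a generalized reverse water-filling~\cite{qian2024},
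which was recently extended to limited common
randomness~\cite{zou2026,wang2026}.

\emph{Wasserstein distortion}~\cite{qiu2023} offers a different response,
which is to change the measure. Following models of peripheral
vision~\cite{freeman2011}, it pools local features over a region of width
$\sigma$ around each pixel and compares the resulting distributions. The width
may vary over the image according to a \emph{$\sigma$-map}. The measure has
been used to optimize practical codecs~\cite{balle2025}. Qiu and
Wagner~\cite{qiu2024} proved that it tends to a fidelity measure as
$\sigma\to0$ and to a realism measure as $\sigma\to\infty$. They also gave the
first coding theorems, which bound the exponents with which rate and
distortion vanish as $\sigma\to\infty$ for an i.i.d.\ source on a finite
alphabet with the identity feature.

Both of their schemes output, apart from edge effects, a sample from the
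source distribution. It is natural to hope that such outputs are optimal, so
that with wide pooling, realism would come at no cost. This question cannot be
settled at the level of exponents. It requires the distortion-rate function
itself, both with and without a realism constraint.

We determine these functions to first order for a class of textures, namely
finite-window functions of an i.i.d.\ field. The features may overlap and be
dependent. They must be real-valued with regular densities
(\ref{A:marg} and~\ref{A:pair} below), and they are compared one channel at a
time in squared 2-Wasserstein distance. Let $Q$ be the matrix of pooling
weights and $L$ the total length of the feature ranges. Suppose that a budget
of $B$ nats is large per pooling region and small per pixel, in the sense
of~\eqref{eq:regime2}. We show that the least total distortion is then
\begin{equation}
  (\kappa+o(1))\,\frac{2L^2\|Q\|_*^2}{\pi^2B},
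  \qquad
  \kappa=\begin{cases}
    1 & \text{no realism constraint,}\\
    \left(\int_0^{\pi/2}\sqrt{\sin\varphi}\,d\varphi\right)^2=1.4355\ldots
      & \text{perfect realism, unlimited common randomness,}\\
    2 & \text{perfect realism, no common randomness.}
  \end{cases}
\end{equation}
The $\sigma$-map enters only through the nuclear norm $\|Q\|_*$. The texture
enters only through $L$, so its memory and the shapes of its feature
histograms play no role. In this setting, then, Wasserstein distortion does not
remove the tension between distortion and realism. At equal distortion,
perfect realism costs about $44\%$ more bits with common randomness and twice
as many bits without it.

The formula follows from a reverse water-filling theorem for general pooling
matrices. The water-filling functional is the one known for Gaussian
vectors~\cite{qian2024,yan2021,freirich2021}. Our contribution is to show that
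it governs Wasserstein distortion, and to evaluate it. The ordinary central
limit theorem does not suffice, because the number of relevant statistics per
pooling region diverges and they must be reproduced far more accurately than
they fluctuate. We use three arguments instead.
\begin{itemize}
\item A \emph{Gaussian comparison} shows that noisy pooled statistics carry
almost as much information as Gaussian ones. It combines the linear-estimation
bound of Shamai and Laroia~\cite{shamai1996} with the random-erasure chain
rule behind the area theorem~\cite{ashikhmin2004}. A related entropic limit
theorem, for independent coordinates with a spectral gap, appears
in~\cite{bubeck2018}.
\item A \emph{quilting} argument turns ideal statistics into an actual image.
It joins tiles from many posterior samples, in the spirit
of~\cite{efros2001}, and chooses the tiles by repeated
halving~\cite{lovasz1986} with the Gram--Schmidt walk~\cite{bansal2018}.
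\item A \emph{linearization} replaces the Wasserstein distance by a Hilbert
norm. Such approximations are standard for empirical
measures~\cite{ambrosio2019,bobkov2019}. We need one that remains accurate
down to the spacing between samples, against a second measure that depends on
the samples.
\end{itemize}
Our results do not cover the finite alphabets of~\cite{qiu2024}, joint
transport of several channels, or regions with $\sigma=0$, where the rate per
pixel is not small. We make no claim of computational efficiency.

Section~\ref{sec:setup} defines the source, the distortion, and the codes.
Section~\ref{sec:results} states the results. Section~\ref{sec:analysis}
proves the water-filling theorem by giving two schemes and a converse,
followed by the three arguments above. The Appendix derives the closed form.

\section{Wasserstein Distortion}
\label{sec:setup}

Images are indexed by the torus $\Lambda=(\mathbb{Z}/\ell\mathbb{Z})^m$, which
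has $N=\ell^m$ pixels. Let $U=\{U_i\}_{i\in\Lambda}$ be i.i.d.\ with values in
a Polish space. The source $X$ is obtained by applying a fixed real-valued
function of a finite window to each shift of $U$. The features
$Z_i=(Z_i^1,\ldots,Z_i^d)\in\R^d$ are obtained by applying a fixed
finite-window function $\phi$ to each shift of $X$. Thus, for some fixed
$r\ge1$, $Z_i$ depends only on the values of $U$ in the window $i+[-r,r]^m$.
We use the following assumptions.
\begin{enumerate}[label=\textbf{A.\arabic*}]
  \item\label{A:marg} For each channel $a$, $Z_0^a$ takes values in a compact
  interval $I_a$, on which it has a continuous, strictly positive density
  $f_a$. We write $F_a$ for its CDF and set $L=\sum_a|I_a|$.
  \item\label{A:pair} For $(i,a)\neq(i',a')$, the pair $(Z_i^a,Z_{i'}^{a'})$
  has a square-integrable joint density.
\end{enumerate}
For an i.i.d.\ source with the identity feature, \ref{A:pair} follows
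from~\ref{A:marg}. Both assumptions also hold for a Gaussian moving-average
texture passed through a bank of nonzero finite filters, none proportional to
a shift of another, with each standardized response then passed through the
normal CDF.

A \emph{pooling matrix} is any row-stochastic matrix
$Q\in\R^{\Lambda\times\Lambda}$. The main example~\cite{qiu2023} is built from
the two-sided geometric PMF
\begin{equation}
  q_\sigma(k)=\tanh\!\left(\tfrac{1}{2\sigma}\right)e^{-|k|/\sigma},
  \qquad k\in\mathbb{Z}.
  \label{eq:tsg}
\end{equation}
Given a $\sigma$-map $\sigma(\cdot)$, row $n$ of $Q$ is the law of $n$ plus an
offset whose $m$ coordinates are i.i.d.\ with PMF $q_{\sigma(n)}$, reduced
modulo $\ell$.

For an image $x$ with features $z$, let $F^{n,a}$ be the CDF of the pooled
measure $\sum_iQ_{ni}\delta_{z_i^a}$. Define $\hat F^{n,a}$ in the same way
from $\hat x$. The total Wasserstein distortion is
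\begin{equation}
  D(x,\hat x)=\sum_{n\in\Lambda}\sum_{a=1}^dW_2^2(F^{n,a},\hat F^{n,a}),
  \qquad
  W_2^2(F,\hat F)=\int_0^1\big(F^{-1}(u)-\hat F^{-1}(u)\big)^2du.
  \label{eq:D}
\end{equation}
For $d=1$, $D/N$ is the measure of~\cite{qiu2024} with $p=2$ and Euclidean
cost. For $d>1$ it is the sliced variant with finitely many directions.

\begin{defn}
A \emph{code} consists of common randomness $K$ independent of $U$, an encoder
that produces a discrete message $M$ from $(X,K)$, and a decoder that produces
an image $\hat X$ from $(M,K)$. Both may use private randomness. The
\emph{length} of the code is $H(M|K)$, in nats. We write $\co$ for the class
of all codes and $\pr$ for the class in which $K$ is constant.
\end{defn}

\begin{defn}
The \emph{realism loss} of a code is $P=\inf\E[D(X',\hat X)]$, where the
infimum is over couplings of $\hat X$ with an image $X'\overset{d}{=}X$. For
$0\le t<1$, the \emph{cost} of the code is
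\begin{equation}
  \E[D(X,\hat X)]+\frac{t}{1-t}\,P.
\end{equation}
For $t=1$, the cost is $\E[D(X,\hat X)]$ if $\hat X\overset{d}{=}X$ and is
infinite otherwise. For $\star\in\{\pr,\co\}$, $\Delta_\star(B,t)$ is the
infimum of the cost over codes in class $\star$ of length at most $B$.
\end{defn}

Thus $t=0$ gives the distortion-rate function and $t=1$ gives its counterpart
under perfect realism. The values in between give the supporting lines of the
set of achievable distortion-realism pairs.

\section{Distortion and Realism at Low Rate}
\label{sec:results}

Let $s_1\ge\cdots\ge s_N$ be the singular values of $Q$, let
$|Q|=(Q^\top Q)^{1/2}$, and set
\begin{equation}
  \nu=\|Q\|_*=\sum_js_j,\qquad
  \bar q=\max_i|Q|_{ii},\qquad
  \tau=s_1/\bar q\ge1.
\end{equation}
For~\eqref{eq:tsg} with a constant $\sigma$-map, $\bar q$ is the peak pooling
weight, $\tau=1/\bar q$ is the effective size of a pooling region, and
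$\nu=N/\tau$ is the effective number of regions.

Let $\mathcal H=\bigoplus_aL^2(I_a,dy/f_a(y))$. The \emph{pooled statistic} of
an image is
\begin{equation}
  S(x)=\big(F^{n,a}-F_a\big)_{n,a}\in\R^\Lambda\otimes\mathcal H.
\end{equation}
The random vector $S=S(X)$ is bounded and centered. Let $C$ be its covariance
operator and $\lambda_1\ge\lambda_2\ge\cdots$ the positive eigenvalues of $C$.
For $\rho\in[0,1]$ define
\begin{equation}
  g_\pr(\rho)=(1+t)(1-\rho^2),\qquad
  g_\co(\rho)=1-\rho^2+t(1-\rho)^2,
\end{equation}
and for a water level $\theta>0$ let
\begin{equation}
  G_\star(\theta)=\sum_j\min_{0\le\rho<1}
  \big\{\lambda_jg_\star(\rho)-\theta\log(1-\rho^2)\big\}.
  \label{eq:G}
\end{equation}
At $t=0$ this is classical reverse water-filling in Lagrangian form. In all
limits below, $m$, $t$, the law of $U_0$, and the two window functions are
fixed, while $\ell$ and $Q$ vary.

\begin{thm}
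\label{thm:water}
Assume~\ref{A:marg}, and fix $t\in[0,1]$ and $\star\in\{\pr,\co\}$. Along any
sequence of pooling matrices and water levels for which
\begin{equation}
  \frac{\nu}{\sqrt\theta}\to\infty
  \qquad\text{and}\qquad
  \frac{\bar q\log^2(2\tau)}{\sqrt\theta}\to0,
  \label{eq:regime1}
\end{equation}
we have
\begin{equation}
  \inf_{B\ge0}\big\{\Delta_\star(B,t)+2\theta B\big\}
  =G_\star(\theta)+o(\nu\sqrt\theta).
\end{equation}
\end{thm}

No smoothness or shift-invariance of $Q$ is required. For an i.i.d.\ uniform
source on $[0,1]$ with the identity feature, the eigenvalues of $C$ are
$s_j^2/(\pi k)^2$, $k\ge1$. In that case $G_\star(\theta)$ has order
$\nu\sqrt\theta$ whenever the singular values of order $\sqrt\theta$ or larger
make up a fixed fraction of $\nu$. When the singular values much larger than
$\sqrt\theta$ make up nearly all of $\nu$, the details of the source
disappear.

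\begin{thm}
\label{thm:closed}
Assume~\ref{A:marg} and~\ref{A:pair}, and fix $t\in[0,1]$ and
$\star\in\{\pr,\co\}$. Along any sequence of pooling matrices and budgets for
which
\begin{equation}
  \sum_j\min(s_j,\nu/B)=o(\nu)
  \qquad\text{and}\qquad
  \bar q\log^2(2\tau)=o(\nu/B),
  \label{eq:regime2}
\end{equation}
we have
\begin{equation}
  \Delta_\star(B,t)=\big(\kappa_\star(t)+o(1)\big)\,
  \frac{2L^2\|Q\|_*^2}{\pi^2B},
  \label{eq:closed}
\end{equation}
where
\begin{equation}
  \kappa_\pr(t)=1+t,\qquad
  \kappa_\co(t)=\left(\int_0^{\pi/2}
  \sqrt{t\sin\varphi+(1-t)\sin^2\varphi}\,d\varphi\right)^2.
\end{equation}
\end{thm}

The first condition in~\eqref{eq:regime2} says that the rate per pooling
region is large, and the second that the rate per pixel is small. For the
two-sided geometric PMF, the following simple conditions suffice.

\begin{cor}
Assume~\ref{A:marg} and~\ref{A:pair}. Let $Q$ be built from~\eqref{eq:tsg}
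with any $\sigma$-map satisfying $\sigma\le\sigma(n)\le A\sigma$, where $A$ is
fixed and $\ell\ge\sigma\to\infty$. If the rate $R=B/N$ satisfies
$R\sigma^m\to\infty$ and $R\log^2\sigma\to0$, then~\eqref{eq:closed} holds.
If, in addition, $\sigma(n)\equiv\sigma$ and $\ell/\sigma\to\infty$, then the
optimal cost per pixel is
\begin{equation}
  \frac{\Delta_\star(NR,t)}{N}=\big(\kappa_\star(t)+o(1)\big)\,
  \frac{2L^2}{\pi^2(2\sigma)^{2m}R}.
\end{equation}
\end{cor}

The price of realism is not an artifact of demanding exact equality in
distribution. In the setting of Theorem~\ref{thm:closed}, consider codes in
class $\star$ of length at most $B$ whose distortion is
$(1+o(1))\Delta_\star(B,0)$. For every $0<t<1$, \eqref{eq:closed} forces
$\liminf P/\Delta_\star(B,0)\ge(1-t)(\kappa_\star(t)-1)/t$. Letting $t\to0$
gives
\begin{equation}
  \liminf\frac{P}{\Delta_\star(B,0)}\ge\kappa_\star'(0)=
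  \begin{cases}1&\star=\pr,\\ \pi/2-1&\star=\co.\end{cases}
\end{equation}
So every asymptotically distortion-optimal code has a realism loss comparable
to its entire distortion.

Theorem~\ref{thm:water} is proved in the next section.
Theorem~\ref{thm:closed} and the Corollary are proved in
Appendix~\ref{app:proofs}.

\section{Low-Rate Analysis}
\label{sec:analysis}

We assume~\ref{A:marg} and~\eqref{eq:regime1} throughout this section. The
letter $c$ denotes positive constants that do not depend on $\ell$, $Q$, or
$\theta$. We call a quantity \emph{negligible} if it is $o(\nu\sqrt\theta)$,
and we write $Y\approx Y'$ if $\E\|Y-Y'\|^2$ is negligible. Let $S_j$ be the
coordinates of $S$ along the eigenvectors of $C$, and let
$\mmse(Y|W)=\E\|Y-\E[Y|W]\|^2$.

We first collect some estimates. The singular value decomposition and the
Cauchy--Schwarz inequality give $Q_{ni}^2\le|Q^\top|_{nn}|Q|_{ii}$. Also
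$\|Q\|_F^2\le s_1\nu$. Hence
\begin{equation}
  \sum_n\max_iQ_{ni}^2\le\bar q\nu,\qquad \|Q\|_F^2\le\tau\bar q\nu.
  \label{eq:Qfacts}
\end{equation}
For $k\ge1$ let $\chi_{ak}(z)=\sqrt2\cos(\pi kF_a(z^a))$. Expanding in a sine
series,
\begin{equation}
  \mathbbm 1\{z^a\le\cdot\}-F_a
  =\sum_{k\ge1}\frac{\chi_{ak}(z)}{\pi k}\,\sqrt2\sin(\pi kF_a).
\end{equation}
The sines form an orthonormal basis of $L^2(I_a,f_a\,dy)$, whose norm is
equivalent to that of $L^2(I_a,dy/f_a)$. Therefore the map
$\Phi:\ell_2\to\mathcal H$ that sends the $(a,k)$ basis vector to
$\sqrt2\sin(\pi kF_a)$ is bounded and has a bounded inverse. Let $\Gamma$ be
the diagonal operator with entries $1/(\pi k)$, and let $\one_i$ be the $i$th
basis vector of $\R^\Lambda$. Then
\begin{equation}
  S=\sum_i\psi_i,\qquad \psi_i=Q\one_i\otimes\Phi\Gamma\chi(Z_i).
  \label{eq:psi}
\end{equation}

For fixed $(i,a)$, the variables $\chi_{ak}(Z_i)$ are centered and
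orthonormal. Each $Z_i^a$ is independent of all but at most $w=d(4r+1)^m$ of
the $Z_{i'}^{a'}$. So the covariance $\mathcal E$ of the whole array
$(\chi_{ak}(Z_i))$ satisfies $\mathcal E\preceq w\,\Id$, and
\begin{equation}
  C=(Q\otimes\Phi\Gamma)\,\mathcal E\,(Q\otimes\Phi\Gamma)^*\preceq wC_0,
  \qquad C_0=QQ^\top\otimes\Phi\Gamma^2\Phi^*.
  \label{eq:C0}
\end{equation}
Let $\cN_C(y)$ be the number of eigenvalues of $C$ that exceed $y$, and
likewise for other operators. The $k$th eigenvalue of $\Phi\Gamma^2\Phi^*$ is
at most $c/k^2$. This gives the first bound below, and the other two follow by
integration: for all $y>0$,
\begin{equation}
  \cN_C(y)\le\frac{c\nu}{\sqrt y},\qquad
  \sum_j\min(\lambda_j,y)\le c\nu\sqrt y,\qquad
  \sum_j\log\Big(1+\frac{\lambda_j}{y}\Big)\le\frac{c\nu}{\sqrt y}.
  \label{eq:count}
\end{equation}
The same bounds hold for $C_0$. Taking $\rho^2=\lambda_j/(\lambda_j+\theta)$
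in~\eqref{eq:G} shows that $G_\star(\theta)\le c\nu\sqrt\theta$.

Next, $g_\star(\rho)=2\int_\rho^1\mu_\star$, where $\mu_\pr(\rho)=(1+t)\rho$
and $\mu_\co(\rho)=t+(1-t)\rho$. The function
\begin{equation}
  y_\star(\rho)=\frac{\rho}{\mu_\star(\rho)(1-\rho^2)}
  \label{eq:ystar}
\end{equation}
increases strictly to infinity on $(0,1)$. By differentiation, the $j$th
minimizer $\rho_j^*$ in~\eqref{eq:G} is zero if
$\lambda_j/\theta\le y_\star(0+)$, and otherwise solves
$y_\star(\rho)=\lambda_j/\theta$.

Since $\nu\le N\bar q$, \eqref{eq:regime1} implies $\ell\to\infty$. Choose
integers $b\to\infty$ so slowly that $b\le\ell$ and
\begin{equation}
  b^{2m+5}\,\bar q\log^2(2\tau)=o(\sqrt\theta),
  \qquad\text{and set}\qquad \eta=\theta/b.
  \label{eq:b}
\end{equation}
Cut each axis of the torus into intervals with lengths in $[b,2b]$, and mark
the first $2r$ points of each interval. Take the pixels that have a marked
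coordinate, and shift this set uniformly at random. We call the result the
\emph{seam} $\cA$. Each pixel belongs to it with probability at most $2rm/b$.
Its complement is a union of boxes, which we call \emph{tiles}, and no feature
window meets two tiles. Write $O=(\cA,U_\cA)$.

The schemes and the converse rest on three lemmas, which are proved in
Sections~\ref{sec:gauss}--\ref{sec:linear}.

\begin{lem}[Gaussian comparison]
\label{lem:gauss}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\bar V_j=(S_j+\sqrt\eta\,\zeta_j)/\sqrt{\lambda_j+\eta}$ for
$j\le p$, where $\zeta$ has the standard Gaussian law $\gamma_p$ on $\R^p$ and
is independent of $U$. Then, uniformly in $p$,
$\KL(P_{\bar V}\|\gamma_p)=o\big(\nu/(b\sqrt\theta)\big)$.
\item Let $W$ be jointly distributed with $U$, let $\cA$ be independent of
$(U,W)$, and define $e_j$ and $\rho_j\ge0$ by
$e_j=\mmse(S_j|W,O)=\lambda_j(1-\rho_j^2)$. Then, uniformly in $W$,
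\begin{align}
  I(U;W)&\ge\frac12\sum_j\log\frac{\lambda_j+\eta}{e_j+\eta}
     -o(\nu/\sqrt\theta),\label{eq:info}\\
  \sum_j\lambda_jg_\star(\rho_j)+2\theta I(U;W)
     &\ge G_\star(\theta)-o(\nu\sqrt\theta).\label{eq:lagr}
\end{align}
Both inequalities also hold with $e_j=\mmse(S_j|W)$.
\end{enumerate}
\end{lem}

Consider random CDFs $\hat F^{n,a}$ on the intervals $I_a$, and let
$\hat S=(\hat F^{n,a}-F_a)_{n,a}$. We call $\hat S$ \emph{tame} if
$\sum_{n,a}\E\|\hat F^{n,a}-F_a\|^4$ is negligible. For a configuration $u$ of
the underlying field, $S(u)$ denotes the statistic of the image that $u$
generates.

\begin{lem}[Quilting]
\label{lem:quilt}
Let $U^1\overset{d}{=}U$, and suppose that $\cA$ and $U^1_\cA$ are functions
of a random variable $T$. From $T$ and independent randomness one can generate
an image $\hat X$ such that $S(\hat X)$ is tame and
$S(\hat X)\approx\E[S(U^1)|T]$.
\end{lem}

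\begin{lem}[Linearization]
\label{lem:linear}
The statistic $S$ is tame. For every tame $\hat S$, however it depends on $X$,
\begin{equation}
  \E\sum_{n,a}W_2^2(F^{n,a},\hat F^{n,a})
  =(1+o(1))\,\E\|S-\hat S\|^2+o(\nu\sqrt\theta).
\end{equation}
Moreover, $\|\hat F-F_a\|/c\le W_2(\hat F,F_a)\le c\|\hat F-F_a\|$ for every
CDF $\hat F$ on $I_a$.
\end{lem}

\subsection{Achievability -- Two Schemes}

Choose $p$ so large that $\sum_{j>p}\lambda_j$ is negligible and at most
$\theta$. Reset $\rho_j^*=0$ for $j>p$, which changes the sum in~\eqref{eq:G}
negligibly. For $\rho\in[0,1)^p$ define the test channel
\begin{equation}
  V^\rho_j=\rho_jS_j/\sqrt{\lambda_j}+\sqrt{1-\rho_j^2}\,\zeta_j,
  \qquad j\le p.
\end{equation}
Each $V_j^\rho$ has unit variance. The Gaussian maximum-entropy bound and a
direct computation give
\begin{equation}
  I(U;V^\rho)\le-\frac12\sum_j\log(1-\rho_j^2),\qquad
  \E\big(S_j-y\sqrt{\lambda_j}V_j^\rho\big)^2=\lambda_j(1-2y\rho_j+y^2)
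  \quad(y\in\R).
  \label{eq:test}
\end{equation}

We convey $V=V^\rho$ using the strong functional representation
lemma~\cite[Thm.~1]{li2018}, as in~\cite{theis2021}. That lemma provides $K$
independent of $X$ and a discrete function $M$ of $(X,K)$ such that $V$ is a
function of $(M,K)$ and $H(M|K)\le I(X;V)+\log(I(X;V)+1)+c$. In both schemes
$I(X;V)\le c\nu/\sqrt\theta$, so the overhead is $o(\nu/\sqrt\theta)$
by~\eqref{eq:regime1}.

\subsubsection{Private Randomness}

Here the decoder draws a posterior sample and moves its statistics toward the
posterior mean.

\begin{thm}
\label{thm:pr}
Under~\ref{A:marg} and~\eqref{eq:regime1}, there are codes in class $\pr$
whose cost plus $2\theta$ times their length is at most
$G_\pr(\theta)+o(\nu\sqrt\theta)$.
\end{thm}

\begin{proof}
Convey $V^{\rho^*}$. By~\eqref{eq:test} with $y=\rho_j^*$, the quantity
$(1+t)\mmse(S|M,K)+2\theta H(M|K)$ is at most
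$G_\pr(\theta)+o(\nu\sqrt\theta)$. It is an average over $K$. Fixing a
suitable value of $K$ therefore gives a function $M$ of $X$ with
\begin{equation}
  (1+t)\mmse(S|M)+2\theta H(M)\le G_\pr(\theta)+o(\nu\sqrt\theta).
  \label{eq:prcode}
\end{equation}
On the other hand, \eqref{eq:lagr} gives
$(1+t)\mmse(S|M,O)+2\theta H(M)\ge G_\pr(\theta)-o(\nu\sqrt\theta)$. The two
estimation errors thus differ negligibly, and by orthogonality
\begin{equation}
  \E[S|M,O]\approx\bar S,\qquad\text{where }\bar S=\E[S|M].
  \label{eq:seamfree}
\end{equation}

The decoder draws $U^0$ from the law of $U$ given $M$. Let $X^0$ and $S^0$ be
the corresponding image and statistic, and note that $X^0\overset{d}{=}X$. If
$t=1$, it outputs $\hat X=X^0$. Otherwise it draws a seam and sets
$O^0=(\cA,U^0_\cA)$. Let $U^1$ equal $U^0$ with probability $t$, and otherwise
be a fresh draw from the law of $U^0$ given $(M,O^0)$. The decoder applies
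Lemma~\ref{lem:quilt} with $T=(M,\cA,U^0)$. By~\eqref{eq:seamfree}, in either
case,
\begin{equation}
  S(\hat X)\approx\bar S+t(S^0-\bar S).
\end{equation}
The vectors $S-\bar S$ and $S^0-\bar S$ are centered and i.i.d.\ given $M$.
Applying Lemma~\ref{lem:linear} to $X$ and then to $X^0$,
\begin{equation}
  \E[D(X,\hat X)]=(1+t^2)\mmse(S|M)+o(\nu\sqrt\theta),\qquad
  P\le(1-t)^2\mmse(S|M)+o(\nu\sqrt\theta).
\end{equation}
Since $1+t^2+t(1-t)=1+t$, the claim follows from~\eqref{eq:prcode}.
\end{proof}

\subsubsection{Common Randomness}

Here the decoder first produces a perfectly realistic image and then shrinks
each coordinate of its statistic by a prescribed factor.

\begin{thm}
\label{thm:co}
Under~\ref{A:marg} and~\eqref{eq:regime1}, there are codes in class $\co$
whose cost plus $2\theta$ times their length is at most
$G_\co(\theta)+o(\nu\sqrt\theta)$.
\end{thm}

\begin{proof}
Since $\rho\le\mu_\co(\rho)\le1$, \eqref{eq:ystar} and the choice of $p$ give,
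for all $j$,
\begin{equation}
  \frac{\rho_j^*}{1-(\rho_j^*)^2}\le\frac{\lambda_j}{\theta},
  \qquad \lambda_j(1-\rho_j^*)\le\theta.
  \label{eq:rhofacts}
\end{equation}

\emph{Encoding.} For $j\le p$ let
$\bar\rho_j=\sqrt{\lambda_j/(\lambda_j+\eta)}$. Set $\rho_j=\bar\rho_j$ if
$\lambda_j>b\theta$, and $\rho_j=\rho_j^*$ otherwise. By~\eqref{eq:rhofacts},
$\rho_j^*\le\rho_j\le\bar\rho_j$. The encoder conveys $V=V^\rho$.
By~\eqref{eq:count}, the coordinates with $\lambda_j>b\theta$ contribute at
most
\begin{equation}
  \frac12\sum_{\lambda_j>b\theta}
  \Big(2\log b+\log\Big(1+\frac{\lambda_j}{b\theta}\Big)\Big)
  \le\frac{c\nu\log b}{\sqrt{b\theta}}
\end{equation}
to the bound in~\eqref{eq:test}. The length is therefore at most
$-\frac12\sum_j\log(1-(\rho_j^*)^2)+o(\nu/\sqrt\theta)$.

\emph{A realistic image.} Let $\bar V=V^{\bar\rho}$, which is the vector in
Lemma~\ref{lem:gauss}(a), and let $\epsilon_0=\KL(P_{\bar V}\|\gamma_p)$. The
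law of $V$ results from multiplying each $\bar V_j$ by $\rho_j/\bar\rho_j$ and
adding Gaussian noise that restores unit variance. This operation preserves
$\gamma_p$, so $\KL(P_V\|\gamma_p)\le\epsilon_0$.

The coordinates with $\lambda_j>b\theta$ have the same joint law in $V$ and in
$\bar V$, and we couple them identically. Given these coordinates, the chain
rule shows that the remaining ones have, in either vector, average divergence
at most $\epsilon_0$ from the standard Gaussian $\gamma$. Talagrand's
inequality~\cite{talagrand1996} states that
$W_2^2(\,\cdot\,,\gamma)\le2\KL(\,\cdot\,\|\gamma)$ in every dimension.
Applying it to both conditional laws and using the triangle inequality, we
obtain a coupling with
\begin{equation}
  \sum_{j\le p}\lambda_j\E(V_j-\bar V_j)^2\le8b\theta\epsilon_0
  =o(\nu\sqrt\theta).
\end{equation}
The decoder draws $\bar V$ given $V$ from this coupling. It then draws $U^0$
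from the law of $U$ given $V^{\bar\rho}=\bar V$. Then $U^0\overset{d}{=}U$
exactly. Let $X^0$ and $S^0$ be its image and statistic. By~\eqref{eq:test}
and~\eqref{eq:count},
\begin{equation}
  \sum_{j\le p}\E\big(S_j^0-\sqrt{\lambda_j}\bar V_j\big)^2
  =2\sum_{j\le p}\lambda_j(1-\bar\rho_j)
  \le2\sum_j\min(\lambda_j,\eta)=o(\nu\sqrt\theta).
\end{equation}
Hence
\begin{equation}
  S^0\approx\big(\sqrt{\lambda_j}V_j\big)_{j\le p}.
  \label{eq:S0}
\end{equation}
If $t=1$, the decoder outputs $\hat X=X^0$.

\emph{Shrinking.} If $t<1$, the decoder draws a seam and sets
$O^0=(\cA,U^0_\cA)$. Let $W$ be the output of the test channel with parameters
$(\rho_j^*)^{1/2}$, applied to $U^0$ with fresh noise. The linear estimate
$(\lambda_j\rho_j^*)^{1/2}W_j$ of $S_j^0$, taken to be zero for $j>p$, has
error $\bar e_j=\lambda_j(1-\rho_j^*)\le\theta$. Let
$e_j=\mmse(S_j^0|W,O^0)\le\bar e_j$. By~\eqref{eq:test},
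$I(U^0;W)\le\frac12\sum_j\log(\lambda_j/\bar e_j)$. Comparing this
with~\eqref{eq:info},
\begin{equation}
  \sum_j\frac{\bar e_j-e_j}{2\theta}
  \le\sum_j\log\frac{\bar e_j+\eta}{e_j+\eta}
  \le\sum_j\log\frac{1+\eta/\bar e_j}{1+\eta/\lambda_j}+o(\nu/\sqrt\theta).
\end{equation}
By~\eqref{eq:rhofacts}, the $j$th term on the right is at most
\begin{equation}
  \frac{\rho_j^*}{1-\rho_j^*}\cdot\frac{\eta}{\lambda_j+\eta}
  \le\frac2\theta\min(\lambda_j,\eta).
\end{equation}
So $\sum_j(\bar e_j-e_j)$ is negligible by~\eqref{eq:count}. By orthogonality,
\begin{equation}
  \E[S^0|W,O^0]\approx\big((\lambda_j\rho_j^*)^{1/2}W_j\big)_{j\le p}.
  \label{eq:linmean}
\end{equation}
Let $U^1$ equal $U^0$ with probability $t$, and otherwise be a fresh draw from
the law of $U^0$ given $(W,O^0)$. The decoder applies Lemma~\ref{lem:quilt}
with $T=(\cA,U^0)$. Given $T$, the right side of~\eqref{eq:linmean} has mean
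$(\rho_j^*S_j^0)_j$. Writing $\mu_j=\mu_\co(\rho_j^*)\le1$, we obtain
\begin{equation}
  S(\hat X)\approx(\mu_jS_j^0)_j,
  \label{eq:shrunk}
\end{equation}
which also holds trivially when $t=1$.

\emph{Cost.} We combine Lemma~\ref{lem:linear} with~\eqref{eq:test},
\eqref{eq:S0}, \eqref{eq:shrunk}, and $\rho_j\ge\rho_j^*$. Up to negligible
terms,
\begin{align}
  \E[D(X,\hat X)]&\le\sum_j\lambda_j(1-2\mu_j\rho_j^*+\mu_j^2)
   =\sum_j\lambda_j\big(1-(\rho_j^*)^2+t^2(1-\rho_j^*)^2\big),\\
  P\le\E[D(X^0,\hat X)]&\le\sum_j\lambda_j(1-\mu_j)^2
   =(1-t)^2\sum_j\lambda_j(1-\rho_j^*)^2.
\end{align}
Since $t^2+t(1-t)=t$, the cost is at most
$\sum_j\lambda_jg_\co(\rho_j^*)+o(\nu\sqrt\theta)$.
\end{proof}

\subsection{Converse -- Lower Bound}

Together with Theorems~\ref{thm:pr} and~\ref{thm:co}, the next result proves
Theorem~\ref{thm:water}.

\begin{thm}
Under~\ref{A:marg} and~\eqref{eq:regime1}, for any sequence of codes in class
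$\star$, the cost plus $2\theta$ times the length is at least
$G_\star(\theta)-o(\nu\sqrt\theta)$.
\end{thm}

\begin{proof}
We may assume that the cost is finite. Let $W=(M,K)$, so that
$I(U;W)=I(U;M|K)\le H(M|K)$. From $\hat X$, generate $X'\overset{d}{=}X$ that
attains the realism loss up to a negligible term. If $t=1$, take $X'=\hat X$.
Then $X$ and $(\hat X,X')$ are independent given $W$. Let $S'=S(X')$.

Let $\Psi$, $\hat\Psi$, and $\Psi'$ be the arrays of pooled quantile functions
of $X$, $\hat X$, and $X'$. By~\eqref{eq:D}, $D$ is the squared $L^2$ distance
between such arrays. Put $\bar\Psi=\E[\Psi|W]$. Conditional independence gives
$\E[D(X,\hat X)]=\mmse(\Psi|W)+\E\|\bar\Psi-\hat\Psi\|^2$. For $t<1$ we have
$\|v\|^2+\frac{t}{1-t}\|v'\|^2\ge t\|v+v'\|^2$. So for all $t$, up to a
negligible term, the cost is at least
\begin{equation}
  \mmse(\Psi|W)+t\,\E\|\bar\Psi-\Psi'\|^2
  =(1-t)\mmse(\Psi|W)+t\,\E[D(X,X')].
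  \label{eq:conv}
\end{equation}

Each entry of $\bar\Psi$ is the quantile function of a CDF $\bar F^{n,a}$ on
$I_a$. By Jensen's inequality,
$\E W_2^4(\bar F^{n,a},F_a)\le\E W_2^4(F^{n,a},F_a)$. By
Lemma~\ref{lem:linear}, the array $(\bar F^{n,a}-F_a)$ is therefore tame. It
is a function of $W$, so the same lemma gives
\begin{equation}
  \mmse(\Psi|W)\ge(1-o(1))\mmse(S|W)-o(\nu\sqrt\theta).
  \label{eq:PsiS}
\end{equation}
The same holds for $\Psi'$ and $S'$. Factors $1-o(1)$ are harmless because
$G_\star(\theta)\le c\nu\sqrt\theta$, and we omit them, along with negligible
terms.

Suppose $\star=\co$. Define $\rho_j\ge0$ by
$\mmse(S_j|W)=\lambda_j(1-\rho_j^2)$. By conditional independence and the
Cauchy--Schwarz inequality,
$\E[S_jS_j']=\E\big[\E[S_j|W]\,S_j'\big]\le\rho_j\lambda_j$. Thus
$\E\|S-S'\|^2\ge\sum_j2\lambda_j(1-\rho_j)$. By Lemma~\ref{lem:linear}
and~\eqref{eq:PsiS}, the right side of~\eqref{eq:conv} is at least
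\begin{equation}
  \sum_j\lambda_j\big((1-t)(1-\rho_j^2)+2t(1-\rho_j)\big)
  =\sum_j\lambda_jg_\co(\rho_j).
\end{equation}
Now apply~\eqref{eq:lagr}.

Suppose $\star=\pr$, so that $W=M$. Since $\bar\Psi$ is a function of $M$, we
have $\E\|\bar\Psi-\Psi'\|^2\ge\mmse(\Psi'|M)$. The left side
of~\eqref{eq:conv} is thus at least $\mmse(S|M)+t\mmse(S'|M)$. Draw an
underlying field $U'$ given $X'$. Both $I(U;M)$ and $I(U';M)$ are at most
$H(M)$. So~\eqref{eq:lagr} gives
$(1+t)\mmse(S|M)+2\theta H(M)\ge G_\pr(\theta)-o(\nu\sqrt\theta)$, and the
same with $S'$ in place of $S$. Average these two inequalities with weights
$1/(1+t)$ and $t/(1+t)$.
\end{proof}

\subsection{Gaussian Comparison Argument}
\label{sec:gauss}

We begin with a general bound. Its error is relative, and it depends on
neither the dimension nor the size of the covariance.

\begin{lem}
\label{lem:logdet}
Let $U=(U_i)$ be finitely many independent random variables. Let $Y\in\R^p$ be
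a sum of centered vectors, each of norm at most $\epsilon$ and each a function
of at most $w$ of the $U_i$. Suppose that each $U_i$ enters at most $w$ of the
summands. If $\zeta\sim\gamma_p$ is independent of $U$, then
\begin{equation}
  I(U;Y+\zeta)\ge(1-c\epsilon)\,\tfrac12\log\det(\Id+\Cov Y),
\end{equation}
where $c$ depends only on $w$.
\end{lem}

\begin{proof}
We may assume $\epsilon\le1$. Take the Hoeffding decomposition
$Y=\sum_{J\neq\emptyset}Y_J$. Here $Y_J$ is a function of $U_J$ whose average
over any single $U_i$, $i\in J$, is zero. In particular the $Y_J$ are
uncorrelated. We retain only the sets $J$ contained in the index set of some
summand, since the other terms vanish. Then $|J|\le w$, each index lies in at
most $c$ of the sets, and $\|Y_J\|\le c\epsilon$.

Let $V=Y+\zeta$. Let $\Omega$ be a random set of hidden indices that contains
each index independently with probability $s$. Define
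\begin{equation}
  \iota(s)=I(U;V|\Omega,U_{\Omega^c}),\qquad
  \Sigma(s)=\Id+\sum_J\big(1-(1-s)^{|J|}\big)\Cov Y_J.
\end{equation}
Both are polynomials in $s$, with $\iota(0)=0$, $\iota(1)=I(U;V)$,
$\Sigma(0)=\Id$, and $\Sigma(1)=\Id+\Cov Y$. Let $\mathcal F_i$ consist of the
set $\Omega\cup\{i\}$ and the values of $U$ outside it. Let $\xi_i$ be the sum
of the $Y_J$ with $i\in J$ and $J\cap\Omega\subseteq\{i\}$. Differentiating in
each inclusion probability and using the chain rule, we get
\begin{equation}
  \iota'(s)=\sum_iI(U_i;V|\mathcal F_i),\qquad
  \Sigma'(s)=\sum_J|J|(1-s)^{|J|-1}\Cov Y_J=\sum_i\E[\xi_i\xi_i^\top].
  \label{eq:derivs}
\end{equation}

Fix $i$ and $s$, and write $\Sigma=\Sigma(s)$. Let
\begin{equation}
  V_1=V-\E[Y|\mathcal F_i]
  =\zeta+\sum_{J\cap(\Omega\cup\{i\})\neq\emptyset}Y_J.
\end{equation}
Then $\E[V_1|\mathcal F_i,U_i]=\xi_i$. Let $\tilde\xi$ be $\xi_i$ with $U_i$
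replaced by an independent copy. Put
$\Theta=\langle\Sigma^{-1}\tilde\xi,V_1\rangle$ and
$\beta^2=\langle\Sigma^{-1}\tilde\xi,\tilde\xi\rangle$. Apply the
Donsker--Varadhan inequality given $\mathcal F_i$, followed by
$\log y\le y-1$. This yields
\begin{equation}
  I(U_i;V|\mathcal F_i)
  \ge\E\langle\Sigma^{-1}\xi_i,V_1\rangle-(\E e^\Theta-1)
  =\E\beta^2-(\E e^\Theta-1).
  \label{eq:DV}
\end{equation}
We have $\E\Theta=0$. Since $\Sigma\succeq\Id$, we also have
$\|\Sigma^{-1}\tilde\xi\|\le\beta\le c\epsilon$.

Form $V_0$ by deleting from $V_1$ every $Y_J$ for which $J$ meets a retained
set containing $i$. Then $\|V_1-V_0\|\le c\epsilon$. Moreover, $V_0$ is
centered and independent of $\tilde\xi$, and $\Cov V_0\preceq\Sigma$. Hence
$\E[\Theta^2|\tilde\xi]\le(1+c\epsilon)\beta^2$.

The sets $J$ can be split into at most $c$ classes, each consisting of
disjoint sets. So, given $\tilde\xi\neq0$, the variable $\Theta/\beta$ is the
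sum of a term bounded by $c$, a Gaussian of variance at most one, and at most
$c$ further sums. Each of these sums has variance at most one and consists of
independent centered terms bounded by $c$. By Bennett's bound on moment
generating functions and H\"older's inequality,
$\E[e^{y|\Theta|/\beta}|\tilde\xi]$ is bounded in terms of $y$ and $w$ alone.
Thus $\E[|\Theta|^3e^{|\Theta|}|\tilde\xi]\le c\beta^3\le c\epsilon\beta^2$.

Now $e^\Theta\le1+\Theta+\Theta^2/2+|\Theta|^3e^{|\Theta|}$, so~\eqref{eq:DV}
gives $I(U_i;V|\mathcal F_i)\ge\frac12(1-c\epsilon)\E\beta^2$. Summing over
$i$ and using~\eqref{eq:derivs},
\begin{equation}
  \iota'(s)\ge\frac{1-c\epsilon}{2}\tr\big(\Sigma(s)^{-1}\Sigma'(s)\big)
  =\frac{1-c\epsilon}{2}\,\frac{d}{ds}\log\det\Sigma(s).
\end{equation}
Integrating over $[0,1]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) Let $\Pi$ be the projection onto the first $p$ eigenvectors of $C$, and
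let $C_p=\Pi C\Pi$, viewed on the range of $\Pi$. Since $\bar V$ is centered
with identity covariance,
\begin{equation}
  \KL(P_{\bar V}\|\gamma_p)=\tfrac12\log\det(\Id+C_p/\eta)-I(U;\bar V).
  \label{eq:KLid}
\end{equation}
The terms $\psi_i$ in~\eqref{eq:psi} need not be small compared with white
noise of variance $\eta$, so we add a little noise shaped like $C_0$. For
$u>0$ let $\Sigma=\Pi(\eta\,\Id+uC_0)\Pi$. With $\eta'=\eta/\|\Phi\|^2$,
\begin{equation}
  \eta\,\Id+uC_0\succeq(\Id\otimes\Phi)
  \big(\eta'\,\Id+uQQ^\top\otimes\Gamma^2\big)(\Id\otimes\Phi)^*.
\end{equation}
Let $v_j$ be the right singular vectors of $Q$. Using $\chi_{ak}^2\le2$ and
bounding the sum over $k$ by an integral,
\begin{equation}
  \|\Sigma^{-1/2}\Pi\psi_i\|^2
  \le\langle\psi_i,(\eta\,\Id+uC_0)^{-1}\psi_i\rangle
  \le2d\sum_jv_j(i)^2\sum_{k\ge1}\frac{s_j^2}{\eta'\pi^2k^2+us_j^2}
  \le\frac{d\,|Q|_{ii}}{\sqrt{u\eta'}}.
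\end{equation}
So Lemma~\ref{lem:logdet} applies to $Y=\Sigma^{-1/2}\Pi S$ with
$\epsilon^2=c\bar q/\sqrt{u\eta}$. Adding noise can only reduce information,
and hence
\begin{equation}
  I(U;\bar V)\ge\frac{1-c\epsilon}{2}\log\frac{\det(\Sigma+C_p)}{\det\Sigma}.
\end{equation}
The logarithm is at most $\log\det(\Id+C_p/\eta)\le c\nu/\sqrt\eta$. It is at
least $\log\det(\Id+C_p/\eta)-\log\det(\Sigma/\eta)$. Moreover,
$\log\det(\Sigma/\eta)\le c\nu\sqrt{u/\eta}$ by~\eqref{eq:count} for $C_0$.
Taking $u=(\bar q/\sqrt\eta)^{2/3}$ and using~\eqref{eq:KLid},
\begin{equation}
  \KL(P_{\bar V}\|\gamma_p)\le\frac{c\nu}{\sqrt\eta}(\sqrt u+\epsilon)
  \le\frac{c\nu}{\sqrt\eta}\Big(\frac{\bar q}{\sqrt\eta}\Big)^{1/3}
  =\frac{c\nu}{b\sqrt\theta}\Big(\frac{b^5\bar q}{\sqrt\theta}\Big)^{1/3}.
\end{equation}
The claim follows from~\eqref{eq:b}.

(b) Take the noise in $\bar V$ independent of $(U,W,\cA)$. By the chain rule
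and data processing,
\begin{equation}
  I(U;W)\ge I(U;W|O)\ge I(\bar V;W|O)
  =I(U;\bar V)-I(U_\cA;\bar V|\cA)-I(U;\bar V|W,O).
\end{equation}
The first term on the right is given by~\eqref{eq:KLid} and part (a). The
third is at most $\frac12\sum_{j\le p}\log(1+e_j/\eta)$ by the maximum-entropy
bound. For the second, order the pixels. Since the $U_i$ are independent, for
each fixed seam
\begin{equation}
  I(U_\cA;\bar V)=\sum_{i\in\cA}I(U_i;\bar V|U_{i'},\,i'\in\cA,\,i'<i)
  \le\sum_{i\in\cA}I(U_i;\bar V|U_{i'},\,i'<i).
\end{equation}
Averaging over the seam bounds the second term by
$(2rm/b)\,I(U;\bar V)\le c\nu/\sqrt{b\theta}$. Letting $p$ increase
gives~\eqref{eq:info}. Dropping $O$ increases each $e_j$, so~\eqref{eq:info}
remains true in that case.

For~\eqref{eq:lagr}, put
$\tilde\rho_j=\rho_j\sqrt{\lambda_j/(\lambda_j+\eta)}$. Then
$1-\tilde\rho_j^2=(e_j+\eta)/(\lambda_j+\eta)$ and
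$\lambda_j(\rho_j-\tilde\rho_j)\le\min(\lambda_j,\eta)$. Since $g_\star$ is
$4$-Lipschitz, replacing $\rho_j$ by $\tilde\rho_j$ changes
$\sum_j\lambda_jg_\star(\rho_j)$ negligibly. By~\eqref{eq:info}, the left side
of~\eqref{eq:lagr} is therefore, up to a negligible term, at least
$\sum_j\big(\lambda_jg_\star(\tilde\rho_j)-\theta\log(1-\tilde\rho_j^2)\big)
\ge G_\star(\theta)$.
\end{proof}

\subsection{Quilting Argument}
\label{sec:quilt}

We use the following consequence of the Gram--Schmidt
walk~\cite[Thm.~1.3]{bansal2018}. For any finitely many Euclidean vectors
$v_\alpha$ of norm at most one, there are random signs $\varsigma_\alpha$ such
that
\begin{equation}
  \E\Big\langle y,\sum_\alpha\varsigma_\alpha v_\alpha\Big\rangle^2
  \le40\|y\|^2\qquad\text{for all }y.
  \label{eq:GS}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:quilt}]
Given $T$, draw $2^{j_0}$ independent copies of $U^1$. They agree on the seam.
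Let $\tilde S$ be the average of their statistics. Since
$\E\|\tilde S-\E[S(U^1)|T]\|^2\le2^{-j_0}\tr C$, we can choose $j_0$ so that
$\tilde S\approx\E[S(U^1)|T]$. Since $S$ is tame (Lemma~\ref{lem:linear}), so
is $\tilde S$, by convexity.

A \emph{quilt} is a configuration that agrees with the copies on the seam and
with one of them on each tile. Each feature of a quilt equals the
corresponding feature of one of the copies. We show that some quilt $\hat u$
satisfies
\begin{equation}
  \|S(\hat u)-\tilde S\|\le c\,b^m\sqrt{\bar q\nu}\,\log(2\tau).
  \label{eq:quilt}
\end{equation}
This suffices. We output the image generated by the best of the finitely many
quilts, and its squared error is negligible by~\eqref{eq:b}. Each $(n,a)$
component of the error has norm at most $c$. So the fourth powers of these
norms also have a negligible sum, and $S(\hat u)$ is tame.

We halve the list repeatedly. Suppose that we have $2^j$ quilts, and pair them
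up. Let $\alpha$ range over all choices of a pair and a tile. Let
$\Lambda_\alpha$ be the set of pixels whose windows meet that tile, so that
$|\Lambda_\alpha|\le(2b)^m$. If the members of the pair have features $z$ and
$z'$, put
\begin{equation}
  h_\alpha=\sum_{i\in\Lambda_\alpha}Q\one_i\otimes
  \Gamma\big(\chi(z_i)-\chi(z_i')\big).
\end{equation}
Merge each pair into one quilt, with a sign $\varsigma_\alpha$ deciding which
member supplies each tile. No window meets two tiles, so by~\eqref{eq:psi} the
average statistic changes by exactly
$2^{-j}(\Id\otimes\Phi)\sum_\alpha\varsigma_\alpha h_\alpha$.

Write $h_\alpha=h_\alpha^{\mathrm{lo}}+h_\alpha^{\mathrm{hi}}$ according to
whether $k\le\tau$ or $k>\tau$. By the Cauchy--Schwarz inequality
and~\eqref{eq:Qfacts},
\begin{equation}
  \sum_\alpha\|h_\alpha^{\mathrm{hi}}\|^2
  \le c\,2^jb^m\|Q\|_F^2/\tau\le c\,2^jb^m\bar q\nu.
\end{equation}
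Let $\Gamma_{\mathrm{lo}}$ be $\Gamma$ restricted to $k\le\tau$, and write
$Q=\mathcal O|Q|$ with $\mathcal O$ orthogonal. Then
$h_\alpha^{\mathrm{lo}}=\mathcal Tv_\alpha$, where
\begin{equation}
  \mathcal T=\mathcal O|Q|^{1/2}\otimes\Gamma_{\mathrm{lo}}^{1/2},\qquad
  v_\alpha=\sum_{i\in\Lambda_\alpha}|Q|^{1/2}\one_i\otimes
  \Gamma_{\mathrm{lo}}^{1/2}\big(\chi(z_i)-\chi(z_i')\big).
\end{equation}
Here $\|\mathcal T\|_F^2\le c\nu\log(2\tau)$, and $\|v_\alpha\|\le\beta$ with
$\beta^2=c\,b^{2m}\bar q\log(2\tau)$. Apply~\eqref{eq:GS} to the vectors
$(v_\alpha/\beta,\one_\alpha)/\sqrt2$, where the $\one_\alpha$ are orthonormal
vectors in an auxiliary space. The two components give, respectively,
\begin{equation}
  \E\Big\|\sum_\alpha\varsigma_\alpha h_\alpha^{\mathrm{lo}}\Big\|^2
   \le80\beta^2\|\mathcal T\|_F^2,\qquad
  \E\Big\|\sum_\alpha\varsigma_\alpha h_\alpha^{\mathrm{hi}}\Big\|^2
   \le80\sum_\alpha\|h_\alpha^{\mathrm{hi}}\|^2.
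\end{equation}
So some choice of signs moves the average by at most
$c\,2^{-j/2}b^m\sqrt{\bar q\nu}\log(2\tau)$. Summing over $j=j_0,\ldots,1$
proves~\eqref{eq:quilt}.
\end{proof}

\subsection{Linearization Argument}
\label{sec:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix $(n,a)$, and write $F=F^{n,a}$, $\hat F=\hat F^{n,a}$, $\alpha=F-F_a$, and
$q=\max_iQ_{ni}$. Let $\mathcal R$ be the region between the graphs of $F$ and
$\hat F$. Slicing it horizontally and vertically gives
\begin{equation}
  W_2^2(F,\hat F)=\iint_{\mathcal R}2|y-F^{-1}(u)|\,dy\,du,\qquad
  \|F-\hat F\|^2=\iint_{\mathcal R}\frac{2|u-F(y)|}{f_a(y)}\,dy\,du.
  \label{eq:area}
\end{equation}
Neither integrand involves $\hat F$, so we shall need regularity only of $F$.
The identities also hold with $F_a$ in place of $F$. In that case the two
integrands are comparable by~\ref{A:marg}, which proves the last claim of the
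lemma.

The pixels split into at most $c$ classes, within each of which the features
are independent. In each class we apply Rosenthal's
inequality~\cite{rosenthal1970}: for independent centered $Y_i$ and $k\ge2$,
$\E|\sum Y_i|^k\le c_k\big((\sum\E Y_i^2)^{k/2}+\sum\E|Y_i|^k\big)$. Since
$\sum_iQ_{ni}^k\le q^{k-1}$, we get, for every $y$ and every integer $j$,
\begin{equation}
  \E\,\alpha(y)^4\le cq^2,\qquad
  \E A_j^8\le cj^4q^8,\quad\text{where }A_j=\alpha(y+jq)-\alpha(y).
\end{equation}
The first bound gives $\E\|\alpha\|^4\le cq^2$. By~\eqref{eq:Qfacts}, and
since $\bar q\nu$ is negligible, $S$ is tame.

Fix $0<\epsilon<\min(1,\min f_a/4)$ and define
\begin{equation}
  \omega(y)=\sup_{y'\in\R}\big(|\alpha(y')-\alpha(y)|-\epsilon|y'-y|\big).
\end{equation}
Since $F$ is monotone and $F_a$ is Lipschitz, $\alpha(y')-\alpha(y)$ lies in
$[A_j-cq,\,A_{j+1}+cq]$ when $y+jq\le y'\le y+(j+1)q$. Hence
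$\omega(y)\le cq+\sup_{j\neq0}(|A_j|-\epsilon|j|q)_+$, and
\begin{equation}
  \E\,\omega(y)^2\le cq^2+2\sum_{j\neq0}\frac{\E A_j^8}{(\epsilon|j|q)^6}
  \le c_\epsilon q^2.
  \label{eq:omega}
\end{equation}

Let $(y,u)\in\mathcal R$ and $y'=F^{-1}(u)$. Since $F(y'-)\le u\le F(y')$,
\begin{equation}
  \big|u-F(y)-(F_a(y')-F_a(y))\big|\le\omega(y)+\epsilon|y'-y|.
\end{equation}
Consider the event that $F$ and $\hat F$ are both uniformly within $\epsilon'$
of $F_a$. On this event $|F_a(y')-F_a(y)|\le2\epsilon'$. By uniform continuity
of $f_a$, we can choose $\epsilon'$, depending only on $\epsilon$, so that this
implies $|F_a(y')-F_a(y)-f_a(y)(y'-y)|\le\epsilon|y'-y|$. Then
\begin{equation}
  \left||y'-y|-\frac{|u-F(y)|}{f_a(y)}\right|
  \le c\epsilon|u-F(y)|+c\,\omega(y).
\end{equation}
Integrate over $\mathcal R$, and use~\eqref{eq:area} and
$\omega|F-\hat F|\le\epsilon|F-\hat F|^2+\omega^2/\epsilon$. On the event,
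\begin{equation}
  \big|W_2^2(F,\hat F)-\|F-\hat F\|^2\big|
  \le c\epsilon\|F-\hat F\|^2+\frac c\epsilon\int_{I_a}\omega(y)^2dy.
\end{equation}

Off the event, both quantities are at most $c$. Monotonicity gives
$\|\hat F-F_a\|_\infty^3\le c\|\hat F-F_a\|^2$, and likewise for $F$. So by
Markov's inequality the event fails with probability at most
$c_\epsilon(q^2+\E\|\hat F-F_a\|^4)$. Summing over $(n,a)$ and
using~\eqref{eq:Qfacts} and~\eqref{eq:omega},
\begin{equation}
  \Big|\E\sum_{n,a}W_2^2(F^{n,a},\hat F^{n,a})-\E\|S-\hat S\|^2\Big|
  \le c\epsilon\,\E\|S-\hat S\|^2
  +c_\epsilon\Big(\bar q\nu+\sum_{n,a}\E\|\hat F^{n,a}-F_a\|^4\Big).
\end{equation}
The term in parentheses is negligible. Letting $\epsilon\to0$ sufficiently
slowly completes the proof.
\end{proof}

\appendices

\section{Proofs for Section~\ref{sec:results}}
\label{app:proofs}

Theorem~\ref{thm:closed} rests on the following description of the spectrum of
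$C$.

\begin{lem}[Eigenvalue count]
\label{lem:weyl}
Assume~\ref{A:marg} and~\ref{A:pair}. Along any sequence of pooling matrices
and levels $y>0$ with $\ell\to\infty$ and $\sum_j\min(s_j,\sqrt y)=o(\nu)$,
\begin{equation}
  \cN_C(y)=(1+o(1))\,\frac{L\nu}{\pi\sqrt y}.
\end{equation}
\end{lem}

\begin{proof}
The hypothesis is unaffected if $y$ is multiplied by a constant. We first
treat $C_0$. In channel $a$, substitute $u=F_a(\cdot)$. Then
$\Phi\Gamma^2\Phi^*$ becomes the covariance of a Brownian bridge in
$L^2([0,1],h^2du)$, where $h=1/(f_a\circ F_a^{-1})$ is continuous and
positive. Its eigenvalues are the reciprocals of those of the Dirichlet
problem $-v''=\mu h^2v$ on $[0,1]$. The $k$th eigenvalue of that problem is
asymptotic to $(\pi k/\int_0^1h)^2$~\cite[Ch.~VI]{courant1953}, and
$\int_0^1h=|I_a|$.

Let $\cN_0$ be the counting function of $\Phi\Gamma^2\Phi^*$. Summing over the
channels, we get, for every $\epsilon>0$ and all $y'>0$,
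\begin{equation}
  \Big|\cN_0(y')-\frac{L}{\pi\sqrt{y'}}\Big|
  \le\frac{\epsilon}{\sqrt{y'}}+c_\epsilon\min\Big(1,\frac1{\sqrt{y'}}\Big).
\end{equation}
Since $\cN_{C_0}(y)=\sum_{s_j>0}\cN_0(y/s_j^2)$,
\begin{equation}
  \Big|\cN_{C_0}(y)-\frac{L\nu}{\pi\sqrt y}\Big|
  \le\frac{\epsilon\nu+c_\epsilon\sum_j\min(s_j,\sqrt y)}{\sqrt y}.
\end{equation}
This proves the lemma for $C_0$.

Now view $\mathcal E$ in~\eqref{eq:C0} as a block operator indexed by pairs
$(i,a)$. Its diagonal blocks are identities. Each row has at most $w$ other
nonzero blocks, and these are contractions. The entries of such a block are
cosine coefficients of the joint density of $F_a(Z_i^a)$ and
$F_{a'}(Z_{i'}^{a'})$. So the block is Hilbert--Schmidt by~\ref{A:marg}
and~\ref{A:pair}. By stationarity, these blocks come from a finite list that
does not depend on $\ell$ once $\ell$ is large.

Given $0<\epsilon<1/w$, choose $k_0$ so that each off-diagonal block is within
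$\epsilon$, in operator norm, of its compression to the indices $k\le k_0$.
Let $\Pi_0$ be the projection onto these indices. Then
$\pm(\mathcal E-\Id)\preceq w(\epsilon\,\Id+\Id\otimes\Pi_0)$, and hence
\begin{equation}
  \pm(C-C_0)\preceq w\epsilon C_0+C_1,\qquad
  C_1=w\,QQ^\top\otimes\Phi\Gamma\Pi_0\Gamma\Phi^*.
\end{equation}
The second factor of $C_1$ has rank $dk_0$, so
$\cN_{C_1}(\epsilon y)\le c_\epsilon\sum_j\min(1,s_j/\sqrt y)=o(\nu/\sqrt y)$.
Weyl's inequality for the eigenvalues of a sum now gives
\begin{equation}
  \cN_{C_0}\Big(\frac{(1+\epsilon)y}{1-w\epsilon}\Big)-\cN_{C_1}(\epsilon y)
  \le\cN_C(y)\le
  \cN_{C_0}\Big(\frac{(1-\epsilon)y}{1+w\epsilon}\Big)+\cN_{C_1}(\epsilon y).
\end{equation}
Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Since $s_j\le\nu$, we have $\sum_j\min(s_j,\nu/B)\ge\nu\min(1,1/B)$.
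So~\eqref{eq:regime2} forces $B\to\infty$. Let $\theta$ be any fixed positive
multiple of $(\nu/B)^2$. Then~\eqref{eq:regime1} holds, and
Lemma~\ref{lem:weyl} applies at level $y\theta$ for every fixed $y>0$.

Let $\rho^*(y)$ minimize $yg_\star(\rho)-\log(1-\rho^2)$. The minimum value is
concave in $y$, vanishes at $y=0$, and has derivative $g_\star(\rho^*(y))$.
Hence
\begin{equation}
  G_\star(\theta)=\theta\int_0^\infty g_\star(\rho^*(y))\,\cN_C(y\theta)\,dy.
\end{equation}
Recall that $g_\star(\rho)=2\int_\rho^1\mu_\star$, and that $\rho^*(y)<\rho$
exactly when $y<y_\star(\rho)$. By Fubini's theorem and the substitution
$\rho=\sin\varphi$,
\begin{equation}
  \int_0^\infty\frac{g_\star(\rho^*(y))}{\sqrt y}\,dy
  =4\int_0^1\mu_\star(\rho)\sqrt{y_\star(\rho)}\,d\rho
  =4\int_0^1\sqrt{\frac{\rho\,\mu_\star(\rho)}{1-\rho^2}}\,d\rho
  =4\sqrt{\kappa_\star(t)}.
\end{equation}
Put $v=L\nu\sqrt{\kappa_\star(t)}/\pi$. Lemma~\ref{lem:weyl},
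\eqref{eq:count}, and dominated convergence give
$G_\star(\theta)=(4+o(1))v\sqrt\theta$.

It remains to remove the multiplier. For $u\ge0$ let
$\bar\Delta(u)=B\,\Delta_\star(uB,t)/v^2$, which is nonincreasing in $u$.
Theorem~\ref{thm:water} with $\theta=yv^2/B^2$ says that, for every fixed
$y>0$,
\begin{equation}
  \inf_{u\ge0}\{\bar\Delta(u)+2yu\}=4\sqrt y+o(1).
  \label{eq:legendre}
\end{equation}
Taking $y=u=1$ gives $\bar\Delta(1)\ge2-o(1)$.

For the reverse bound, fix $y>1$ and choose $u$ with
$\bar\Delta(u)+2yu\le4\sqrt y+o(1)$. Applying~\eqref{eq:legendre} at $1$ and
at $y^2$ gives $\bar\Delta(u)+2u\ge4-o(1)$ and
$\bar\Delta(u)+2y^2u\ge4y-o(1)$. These imply, respectively,
\begin{equation}
  u\le\frac{2}{1+\sqrt y}+o(1)
  \qquad\text{and}\qquad
  \bar\Delta(u)\le\frac{4y}{1+\sqrt y}+o(1).
\end{equation}
Thus eventually $u<1$, and so $\bar\Delta(1)\le4y/(1+\sqrt y)+o(1)$. Letting
$y\downarrow1$ shows that $\bar\Delta(1)\to2$, which is~\eqref{eq:closed}.
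\end{proof}

\begin{proof}[Proof of the Corollary]
Constants may now depend on $A$. The Fourier transform of $q_\sigma$ is
$(1+\beta_\sigma(1-\cos\varphi))^{-1}$, where
$\beta_\sigma=1/(\cosh(1/\sigma)-1)\sim2\sigma^2$. Let $Q_\sigma$ be the
pooling matrix of the constant map $\sigma$. It is therefore positive
definite. Its diagonal entries are
\begin{equation}
  \Big(\tanh\frac{1}{2\sigma}\,\coth\frac{\ell}{2\sigma}\Big)^m
  \le c\sigma^{-m}.
  \label{eq:diag}
\end{equation}

Let $\sigma\le\sigma'\le A\sigma$ and $u=\beta_\sigma/\beta_{\sigma'}\le1$.
Comparing Fourier transforms gives
$q_{\sigma'}=(u\delta_0+(1-u)q_{\sigma'})*q_\sigma$. Also
$q_{\sigma'}\le Aq_{A\sigma}$ pointwise. Hence $Q=\tilde QQ_\sigma$, where
$\tilde Q$ is nonnegative and entrywise at most the matrix of convolution with
$(\delta_0+Aq_{A\sigma})^{\otimes m}$. So $\|\tilde Q\|\le(1+A)^m$ and
$Q^\top Q\preceq cQ_\sigma^2$. Since the square root is operator monotone,
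$|Q|\preceq cQ_\sigma$.

It follows that $s_1\le c$ and $\bar q\le c\sigma^{-m}$. In the other
direction, $N\bar q\ge\nu\ge\tr Q\ge N\sigma^{-m}/c$. Thus
$\tau\le c\sigma^m$, and $\nu/B$ has order $1/(R\sigma^m)$, which tends to
zero. The second condition in~\eqref{eq:regime2} now follows from
$R\log^2\sigma\to0$. For the first,
\begin{equation}
  \sum_j\min(s_j,\nu/B)\le(\nu/B)^{1/4}\sum_js_j^{3/4}
  \le c(\nu/B)^{1/4}\Big(\sum_{k\in\mathbb Z}
  \big(1+\sigma^2k^2/\ell^2\big)^{-3/4}\Big)^m
  \le c(\nu/B)^{1/4}\frac{N}{\sigma^m}=o(\nu).
\end{equation}
So Theorem~\ref{thm:closed} applies. Finally, if $Q=Q_\sigma$ and
$\ell/\sigma\to\infty$, then $\nu=\tr Q_\sigma=(1+o(1))N(2\sigma)^{-m}$
by~\eqref{eq:diag}.
\end{proof}

\end{document}
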